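# Testing for interference without the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for interference draw their power from a network, from clusters that follow one, or from repeated measurements. We ask whether a single experiment can detect interference with none of these. It can, if the treatment probability is itself drawn at random and the test asks whether the outcome distribution reveals it. We construct one test that is valid in finite samples for arbitrary potential outcomes and is consistent against every unknown response to neighbors that the units share, on every unknown sparse network. In the linear model with $N$ units, $d$ neighbors and arbitrary bounded baselines, the smallest effect that any network-free design and test can detect is of order $d/\log N$, and our design attains it. For a finite list of integer-valued responses, consistent detection under this design is possible exactly when certain polynomials have a common factor.

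## 1 Introduction

The usual analysis of an A/B test supposes that a unit's outcome is unaffected by the treatments of other units. On social platforms this is doubtful, and several tests of it have been proposed.

Aronow (2012), Athey et al. (2018) and Basse et al. (2019) fix the treatments of some focal units and ask whether their outcomes are associated with the treatments of their neighbors. Pouget-Abadie et al. (2019) randomize clusters between a completely randomized arm and a cluster-randomized arm, and compare the two estimates. Gao et al. (2026) prove that no test has nontrivial worst-case power against unrestricted exposure models, and give a consistent test against linear interference on a known network. These tests are valid whatever the network is. Their power comes from knowing something about it.

Methods for unknown networks substitute other information. Graham (2008) compares many known groups, and Yu et al. (2022) use baseline measurements. Cortez et al. (2022), Han et al. (2023) and Shirani and Bayati (2024) observe the same units under several allocations. Han et al. (2023) is the closest to our work: one of their tests needs no graph, but it needs two experiments and a model for time effects.

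We ask whether the clustering of Pouget-Abadie et al. (2019) can be dropped with nothing put in its place. The experimenter assigns treatment once, observes one outcome per unit, and knows nothing else. There then appears to be nothing to compare, since no group of units is known to be more exposed than another. Nevertheless, interference changes the shape of the outcome distribution in a way that depends on the treatment probability. If that probability was drawn at random, a population without interference cannot have anticipated it.

This idea gives a consistent test, a sharp detection boundary over all designs, and an exact description of the heterogeneity that can be tolerated. To our knowledge, no consistent test was previously available in this setting. The boundary is logarithmic, so the results also measure how much a good clustering is worth.

Section 2 describes the design. Section 3 treats the type I and type II errors. Section 4 considers Bernoulli randomization and heterogeneous responses, and Section 5 works through an example. Proofs are in the appendix.

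## 2 Methodology

### 2.1 Network-free experiments and the linear model

There are $N$ units with potential outcomes $Y_i(Z)$, $Z\in\{0,1\}^N$, and $n_t=\sum_iZ_i$ of them are treated. The null hypothesis is that each $Y_i(Z)$ depends on $Z_i$ alone. It places no other restriction on the outcomes.

Under an alternative, $Y_i$ may also depend on the treatments in a neighborhood $\mathcal N_i$, with $i\notin\mathcal N_i$. Neighborhoods need not be symmetric. Any noise terms $\epsilon_i$ are independent and identically distributed, and independent of the design. Following Sävje et al. (2021), we measure dependence by
$$
D=N^{-1}\#\bigl\{(i,k):(\mathcal N_i\cup\{i\})\cap(\mathcal N_k\cup\{k\})\neq\emptyset\bigr\}.
$$
An undirected graph of maximum degree $d$ has $D\le d^2+1$. Throughout, the design and the test are chosen without knowledge of the neighborhoods.

Pouget-Abadie et al. (2019) study power under the model
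$$
Y_i(Z)=\mu+\beta Z_i+\gamma\rho_i+\epsilon_i,\qquad \rho_i=|\mathcal N_i|^{-1}\sum_{j\in\mathcal N_i}Z_j. \tag{1}
$$
Their contrast has mean of size about $|\gamma|\rho_C$, where $\rho_C$ is the average share of a unit's neighbors inside its cluster. If the clusters are formed at random, their assignment is distributed as a complete randomization and this signal disappears.

Consider the version of (1) with arbitrary baselines and direct effects,
$$
Y_i(Z)=a_i(Z_i)+\gamma\rho_i,\qquad |a_i|\le1,\quad |\mathcal N_i|=d. \tag{2}
$$
When treatments are independent with probability $p$, the outcome of a random control unit has moment generating function
$$
\Bigl\{N^{-1}\sum_i e^{sa_i(0)}\Bigr\}\,(1-p+pe^{hs})^d,\qquad h=\gamma/d.
$$
Whatever the baselines and the network are, this function vanishes at
$$
s(p,h)=h^{-1}\Bigl(\log\frac{1-p}{p}+\mathrm i\pi\Bigr). \tag{3}
$$
The ratio $\operatorname{Re}s/\operatorname{Im}s$ at this zero determines $p$, even when $h$ is unknown.

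### 2.2 A single-cluster randomization strategy

Fix $0<\delta\le1/4$ and let $I=[1/2-\delta,1/2+\delta]$. Draw $P$ uniformly from $I$, draw $U_1,\dots,U_N$ independently and uniformly from $[0,1]$, and set $Z_i=1(U_i\le P)$. We call this the *random-probability design* of width $\delta$. It is a randomized saturation design (Hudgens and Halloran, 2008) with only one cluster.

The units in $F_1=\{i:U_i<1/2-\delta\}$ are treated for every value of $P$, and those in $F_0=\{i:U_i>1/2+\delta\}$ never are. They are our focal units. For $z\in\{0,1\}$, define a measure $\hat\nu_z$ by
$$
\int g\,d\hat\nu_z=\frac1{(1/2-\delta)N}\sum_{i\in F_z}g(Y_i),
$$
and write $\hat M(s)=\int e^{sy}\,d\hat\nu_0(y)$. Let $\nu_{z,p}$ be the average over $i$ of the law of $Y_i$ when $Z_i=z$ and the other treatments are independent Bernoulli$(p)$ variables.

**Lemma 1.** *For every bounded measurable complex function $g$,*
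$$
E\Bigl(\int g\,d\hat\nu_z\Bigm|P=p\Bigr)=\int g\,d\nu_{z,p},\qquad
\operatorname{var}\Bigl(\int g\,d\hat\nu_z\Bigm|P=p\Bigr)\le\frac{16D}{N}\sup|g|^2 .
$$

## 3 Theory

### 3.1 The type I error

A *score* $S(p)\in[0,\infty]$ is a measurable function of $p\in I$ and of $(\hat\nu_0,\hat\nu_1)$. Small values indicate that the focal outcomes point to the probability $p$. Its p-value is
$$
\hat\alpha_S=\frac{1}{2\delta}\operatorname{Leb}\{p\in I:S(p)\le S(P)\}.
$$

**Theorem 1.** *Under the null hypothesis, $\operatorname{pr}(\hat\alpha_S\le\alpha)\le\alpha$ for every score, every $N$ and every $\alpha\in(0,1)$.*

This is the conditioning argument of Aronow (2012), applied to $P$. The difficulty lies in showing that some score has power.

### 3.2 A universal score

A probability law $G$ is a *factor* of $\nu$ if $\nu=A*G$ for some probability law $A$. Factors are the subject of the arithmetic of probability laws (Linnik and Ostrovskii, 1977). We need the following fact, for which we know no reference.

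**Lemma 2.** *If $\int e^{ty}d\nu(y)<\infty$ for all real $t$, then $\nu$ has only countably many finitely supported factors, up to translation.*

Finiteness for $t$ near zero would not suffice. If $X$ is exponential, then $h(\lfloor X/h\rfloor\bmod 2)$ is an independent summand of $X$ for every $h>0$.

Let $\mathcal K_k$ be the set of laws with atoms $0=x_1<\dots<x_r\le k$, $r\ge2$, whose masses and gaps are all at least $1/k$. Let $\mathcal K_k(p)$ consist of those $G\in\mathcal K_k$ that satisfy at least one of two conditions:

- $G(\{0\})=Q(p)$ for a nonconstant integer polynomial $Q$ whose degree and absolute coefficients are at most $k$;
- the mean of $G$ is $px_r$ or $(1-p)x_r$.

The set of pairs $(G,p)$ with $p\in I$ and $G\in\mathcal K_k(p)$ is compact, and each $G$ occurs with finitely many $p$. With $d_{BL}$ the bounded Lipschitz distance and $\inf\emptyset=\infty$, define the lower semicontinuous scores
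$$
S_{z,k}(p)=\inf\{d_{BL}(\hat\nu_z,A*G):A\text{ a probability law},\ G\in\mathcal K_k(p)\}.
$$
The *universal test* rejects if $\hat\alpha_{S_{z,k}}\le2^{-k-1}\alpha$ for some $z\in\{0,1\}$ and $k\ge1$. By Theorem 1 and a union bound, it has level $\alpha$.

### 3.3 The type II error

We say that the units *share a response* if
$$
Y_i(Z)=a_i(Z)+f(Z_i;Z_{j_1(i)},\dots,Z_{j_d(i)})+\epsilon_i. \tag{4}
$$
Here $j_1(i),\dots,j_d(i)$ are distinct members of $\mathcal N_i$, and $f$ is any real function that is not a function of $Z_i$ alone. The term $a_i$ is an arbitrary unit-specific function of $Z_i$ and of the treatments of the remaining neighbors, with $|a_i|\le B$.

On a regular network, (4) includes every common function of the number of treated neighbors, whether or not it is linear or monotone. It also includes a common additive effect of one close friend, with arbitrary heterogeneous interference from all other friends.

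**Theorem 2.** *Fix $\delta$ and $\alpha$. Suppose that $D=o(N)$ and that the noise, which may be zero, has a fixed law with $Ee^{t\epsilon_i}<\infty$ for all real $t$. The power of the universal test tends to one in each of the following cases:*

*(a) model (4), with $d$, $f$ and $B$ fixed;*

*(b) model (1), with fixed coefficients, $\gamma\ne0$, and $1\le|\mathcal N_i|\le d$ for a fixed $d$.*

*The network and the functions $a_i$ may change arbitrarily with $N$.*

The test uses none of $d$, $f$, $B$, the coefficients, the noise law or the network. Case (b) is the model of Pouget-Abadie et al. (2019), with unequal degrees allowed. We make no claim that this test can be computed efficiently.

### 3.4 The detection boundary

For the linear model, (3) suggests the explicit score
$$
S(p)=\min_{h_0\le|h|\le1}\bigl|\hat M\{s(p,h)\}\bigr|. \tag{5}
$$
Let $\mathcal L(d,\gamma)$ be the class of populations that satisfy (2) and have $D\le N^{1/2}$.

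**Theorem 3.** *Given $\alpha,\eta\in(0,1)$, there are positive constants $c$, $C$ and $N_0$ such that the following hold for $N\ge N_0$ and $1\le d\le N^{1/5}$.*

*(i) Use the random-probability design of any width $\delta\le1/4$ and the score (5) with $h_0=C\log(1/\delta)/\log N$. The level-$\alpha$ test has power at least $1-\eta$ against every member of $\mathcal L(d,\gamma)$ whenever*
$$
C\,\frac{d\log(1/\delta)}{\log N}\le|\gamma|\le1 .
$$

*(ii) Let $N^{-1/2}\le\delta\le1/2$, and take any design with $\operatorname{pr}(|n_t/N-1/2|>\delta)\le\eta$. Every level-$\alpha$ test has power at most $\alpha+2\eta$ against some member of $\mathcal L(d,\gamma)$ whenever*
$$
|\gamma|\le c\min\Bigl\{1,\frac{d\log(1/\delta)}{\log N}\Bigr\}.
$$

At $\delta=1/2$, part (ii) covers every design. The smallest detectable effect is therefore of order $d/\log N$ for $d$ up to a constant multiple of $\log N$. For larger degrees, even an effect of fixed size escapes every network-free procedure.

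By comparison, the contrast of Pouget-Abadie et al. (2019) has null standard deviation $O(M^{-1/2})$ for bounded outcomes and $M$ clusters, against a signal of size $|\gamma|\rho_C$. Information about the network is unnecessary for consistency, but at the degrees typical of a social platform no design can replace it in the worst case.

## 4 Variations of the design and the model

### 4.1 Bernoulli and complete randomization

Given $n_t$, our design is a complete randomization. Conditionally on $0<n_t<N$, the difference in means is therefore unbiased under the null. By symmetry,
$$
E(1/n_t)=E\{1/(N-n_t)\}=\frac2N\,E\frac{1}{1-(2n_t/N-1)^2}=\frac2N\{1+O(\delta^2+N^{-1})\}.
$$
Let $S_t$ and $S_c$ be the variances of the two potential outcomes. Neyman's formula shows that the variance exceeds that of balanced complete randomization by $O\{(\delta^2+N^{-1})(S_t+S_c)/N\}$.

Pouget-Abadie et al. (2019, Theorem 5) use a comparison of this kind to treat Bernoulli and complete randomization as interchangeable. When $\delta\to0$, ours is a third design with the same first-order variance. For detecting interference, however, it differs sharply from the other two.

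**Corollary 1.** *Fix $d$ and $0<|\gamma|\le\min(1,c/3)$. For large $N$, under Bernoulli$(1/2)$ or balanced complete randomization, every level-$\alpha$ test has worst-case power at most $\alpha+2\eta$ over $\mathcal L(d,\gamma)$. Under the random-probability design of width $1/\log N$, the worst-case power of (5) is at least $1-\eta$.*

### 4.2 Heterogeneous responses and stratification

Some restriction on heterogeneity is unavoidable (Gao et al., 2026). For integer-valued responses we can say exactly which.

Let $f_1,\dots,f_T:\{0,1\}^d\to\{0,1,2,\dots\}$ be nonconstant functions with minimum zero, which may ignore some of their arguments. Let $\mathcal H(B)$ consist of the populations
$$
Y_i(Z)=a_i(Z_i)+f_{t(i)}(Z_{\mathcal N_i}),\qquad |a_i|\le B,\quad D\le N^{1/2},
$$
with ordered neighborhoods of size $d$ and arbitrary unobserved types $t(i)$. Define the polynomials
$$
G_t(p,w)=\sum_{\xi\in\{0,1\}^d}p^{|\xi|}(1-p)^{d-|\xi|}w^{f_t(\xi)}.
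$$

**Theorem 4.** *Under the random-probability design of fixed width, the following are equivalent.*

*(i) For every $\alpha\in(0,1)$ and every $B$, there are level-$\alpha$ tests whose worst-case power over $\mathcal H(B)$ tends to one.*

*(ii) $G_1,\dots,G_T$ have a common factor in $\mathbb C[p,w]$ that depends on $p$.*

If units respond to the *number* of treated neighbors, the polynomials are powers of $1-p+pw$, so any mixture of degrees is detectable. If they respond to the *fraction* treated, with $\gamma=2$ and degrees one and two, the polynomials are $1-p+pw^2$ and $(1-p+pw)^2$. These are coprime, so baselines that vary with the degree rule out uniform consistency.

Stratification removes this obstacle when degrees are observed. The proof of Theorem 2 applies to the focal units of any known stratum that shares a response and contains a fixed fraction of the population.

## 5 Illustration on count outcomes

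Suppose each control unit has outcome $Y_i=a_i+Z_{j(i)}$, where $j(i)$ is an unknown partner and $a_i\in\{0,1\}$ has unknown mean $b$. The outcome distribution has mean $b+P$ and puts mass $bP$ on the value 2. Hence $b$ and $P$ are the roots of a quadratic that can be estimated from the focal outcomes alone.

For $b=0.2$ and $P=0.537$, the limiting frequencies of $0,1,2$ are $0.3704$, $0.5222$ and $0.1074$. The quadratic is
$$
x^2-0.737x+0.1074=(x-0.2)(x-0.537).
$$
Take $S(p)$ to be the distance from $p$ to the nearer estimated root. Then $\hat\alpha_S\le2S(P)/\delta$, which is $O_p(N^{-1/2})$ for bounded $D$. A population without interference could have exactly these frequencies, but it would have had them before $0.537$ was drawn.

## A Proofs and supplementary material

### Proof of Lemma 1

The event $i\in F_z$ depends only on $U_i$ and has probability $1/2-\delta$. On it, $Y_i=Y_i(z,Z_{-i})$, which is independent of $U_i$ given $P$. This gives the mean.

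Given $P$, the $i$th summand is a function of $\epsilon_i$ and of $U_j$ for $j\in\mathcal N_i\cup\{i\}$. At most $ND$ covariances are nonzero, each has modulus at most $\sup|g|^2$, and $1/2-\delta\ge1/4$. ∎

### Proof of Theorem 1

Under the null, $(\hat\nu_0,\hat\nu_1)$ is a function of $U$ and the potential outcomes, so it is independent of $P$. Conditionally on it, $\hat\alpha_S=F(X)$, where $X=S(P)$ and $F$ is the distribution function of $X$. Every such variable satisfies $\operatorname{pr}\{F(X)\le\alpha\}\le\alpha$. ∎

### Proof of Lemma 2

Let $M$ be the moment generating function of $\nu$. It is entire, with $M(0)=1$. Fix $r\ge2$. For $\theta=(x,w)$ with $0=x_1<\dots<x_r$, $w_j>0$ and $\sum w_j=1$, put $G_\theta(s)=\sum_jw_je^{sx_j}$.

Let $\Theta$ be the set of $\theta$ that describe factors of $\nu$. For $\theta\in\Theta$, the cofactor $A$ satisfies $w_1A\le\nu$, so $M/G_\theta$ is entire. It suffices to show that every point of $\Theta$ is isolated in $\Theta$.

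Suppose that $\theta_n\to\theta$ in $\Theta$, with $\theta_n\ne\theta$. Along a subsequence, $(\theta_n-\theta)/|\theta_n-\theta|$ tends to a unit vector $(\dot x,\dot w)$ with $\dot x_1=0$ and $\sum\dot w_j=0$. Then, locally uniformly,
$$
\frac{G_{\theta_n}(s)-G_\theta(s)}{|\theta_n-\theta|}\longrightarrow\dot G(s)=\sum_j(\dot w_j+sw_j\dot x_j)e^{sx_j}.
$$
Let $s_0$ be a zero of $G_\theta$ of multiplicity $m$, and take a closed disc around it containing no other zero of $M$. By Hurwitz's theorem, $G_{\theta_n}$ has $m$ zeros in the disc for large $n$. They are zeros of $M$, so they all lie at $s_0$. Hence $\dot G$ vanishes to order at least $m$ at $s_0$, and $\Phi=\dot G/G_\theta$ is entire.

We now identify this quotient, in the spirit of Ritt (1929). For some $L$, on each of the half-planes $\operatorname{Re}s\ge L$ and $\operatorname{Re}s\le-L$, one term of $G_\theta$ has modulus at least twice the sum of the others. There $|\Phi(s)|=O(1+|s|)$.

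The translates $G_\theta(\cdot+\mathrm it)$, $t\in\mathbb R$, belong to the compact family $\{\sum_jw_j\omega_je^{sx_j}:|\omega_j|=1\}$ of nonzero entire functions. Each member has no zero on some circle centered at $0$ with radius in $[L,L+1]$. By a finite subcover, there is $\kappa>0$ such that each member has modulus at least $\kappa$ on some such circle. The maximum principle gives $|\Phi(\sigma+\mathrm it)|=O(1+|t|)$ uniformly for $|\sigma|\le L$.

By Liouville's theorem, $\Phi(s)=a+bs$. The functions $e^{sx_j}$ and $se^{sx_j}$ are linearly independent, so $\dot w_j=aw_j$ and $\dot x_j=b$ for all $j$. The constraints $\sum\dot w_j=0$ and $\dot x_1=0$ force $a=b=0$. This contradicts $|(\dot x,\dot w)|=1$. ∎

### Proof of Theorem 2

By dominated convergence we may condition on $P=p$. It is enough to show that every subsequence has a further subsequence along which the power tends to one.

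In case (a), choose $z$ such that $f(z;\cdot)$ is nonconstant. The three terms of (4) are independent given $Z_i=z$. Hence $\nu_{z,p}=A_N*G$, where $G$ is the law of $f(z;\xi)-\min f(z;\cdot)$ for independent Bernoulli$(p)$ variables $\xi_1,\dots,\xi_d$. The mass $G(\{0\})$ is an integer polynomial in $p$. It lies strictly between 0 and 1, so the polynomial is nonconstant. Each $A_N$ is the noise law convolved with a law on a fixed bounded interval, so $A_N$ converges along a subsequence to a law of the same form.

In case (b), take $z=0$ and a subsequence along which the degree distribution converges. Let $G$ be the limiting law of $\gamma\rho_i-\min(\gamma,0)$ for a random unit. It is finitely supported, its extreme atoms are $0$ and $|\gamma|$, and its mean is $p|\gamma|$ or $(1-p)|\gamma|$.

In both cases, along a subsequence, $\nu_{z,p}\to\nu=A*G$, where $\nu$ satisfies the hypothesis of Lemma 2 and $G\in\mathcal K_k(p)$ for some $k$. By Lemma 1, $\int g\,d\hat\nu_z\to\int g\,d\nu$ in probability for every bounded continuous $g$. Thus $e_N=d_{BL}(\hat\nu_z,\nu)\to0$ in probability.

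Define $S_\infty$ as $S_{z,k}$ with $\nu$ in place of $\hat\nu_z$. Then $S_{z,k}(p)\le e_N$ and $S_\infty\le S_{z,k}+e_N$, so
$$
\hat\alpha_{S_{z,k}}\le(2\delta)^{-1}\operatorname{Leb}\{p'\in I:S_\infty(p')\le2e_N\}. \tag{6}
$$
If $S_\infty(p')=0$, there are $A_n'$ and $G_n'\in\mathcal K_k(p')$ with $A_n'*G_n'\to\nu$. The $G_n'$ lie in a compact set of laws on $[0,k]$, so the $A_n'$ are tight. Passing to limits shows that $\nu$ has a factor in $\mathcal K_k(p')$.

By Lemma 2, $\nu$ has countably many factors in $\mathcal K_k$, and each occurs with finitely many $p'$. Hence $S_\infty>0$ outside a countable set. The right side of (6) therefore tends to zero in probability, and the test rejects with probability tending to one. ∎

### Proof of Theorem 3(i)

We use Cartan's minimum modulus estimate (Levin, 1964, Chapter I, Theorem 11). If $g$ is entire, $g(0)=1$ and $0<\lambda\le3e/2$, then in $|s|\le r$, outside discs whose radii sum to at most $4\lambda r$,
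$$
\log|g(s)|\ge-\Bigl(2+\log\frac{3e}{2\lambda}\Bigr)\log\max_{|u|=2er}|g(u)|. \tag{7}
$$

The points $s(p,h)$ in (5) satisfy $\pi\le|s|\le4/h_0$ and $|\operatorname{Re}s|\le|\operatorname{Im}s|$. Also $|Y_i|\le2$ and $1/h_0\le(\log N)/C$. By (3) and Lemma 1, given $P$, the variable $\hat M\{s(P,\gamma/d)\}$ has mean zero. For $C\ge128$ its variance is at most
$$
16N^{-1/2}e^{16/h_0}\le16N^{-3/8}.
$$
So with probability $1-O(N^{-1/8})$ we have both $S(P)\le N^{-1/8}$ and $\hat M(0)\ge1/2$. We show that the test rejects on this event.

Put $g=\hat M/\hat M(0)$, so that $g(0)=1$ and $|g(s)|\le e^{2|s|}$. If $S(p)\le S(P)$, then for some admissible $h$ and for large $N$,
$$
|g\{s(p,h)\}|\le2N^{-1/8}<N^{-1/10}.
$$
Let $r$ range over the powers of two in $[4,8/h_0]$, and set $\lambda_r=31N^{-1/(110r)}$. Then $\lambda_r\le31\delta^{C/880}\le1$ for large $C$. Since $2+\log(3e/2)\le\log31$ and $4e\le11$, inequality (7) shows that the set $\{|s|\le r:|g(s)|<N^{-1/10}\}$ is covered by discs of total radius at most $4\lambda_rr$.

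The map $s\mapsto\{1+\exp(\pi\operatorname{Re}s/\operatorname{Im}s)\}^{-1}$ sends $s(p,h)$ to $p$. It has Lipschitz constant $O(1/r)$ on $\{r/2\le|s|\le r,\ |\operatorname{Re}s|\le|\operatorname{Im}s|\}$. Halving $r$ squares $\lambda_r/31$. Hence, for absolute constants $C_1$ and $C_2$,
$$
\hat\alpha_S\le C_1\delta^{-1}\sum_r\lambda_r\le C_2\,\delta^{C/880-1}.
$$
As $\delta\le1/4$, this is at most $\alpha$ once $C$ is large. ∎

### A random network

Both lower bounds compare a prior on alternatives with a prior on the null, conditionally on the assignment, as in Gao et al. (2026, Lemma 3.2). In both, each unit independently draws a uniformly random ordered list of $d$ distinct other units as its neighborhood.

**Lemma 3.** *For this network, $E(D)\le(d+1)^2$. Suppose $N\ge4$ and $d\le N/2$, and fix any assignment $Z$. The joint law of $Z_{\mathcal N_1},\dots,Z_{\mathcal N_N}$ is within total variation distance $dN^{-1/2}$ of the law under which all entries are independent and those of $Z_{\mathcal N_i}$ are Bernoulli$(p_i)$, where $p_i=(n_t-Z_i)/(N-1)$. Moreover, $|p_i-n_t/N|\le1/N$.*

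*Proof.* Two distinct units contribute to $D$ with probability at most $(2d+d^2)/(N-1)$, which gives the first claim.

For the second we follow Stam (1978). The cases $p_i\in\{0,1\}$ are trivial. Otherwise, after $j$ draws, the conditional probability that the next neighbor is treated has mean $p_i$ and variance $p_i(1-p_i)j/\{(N-1-j)(N-2)\}$. Bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence, and sum over draws and units. The total is at most $Nd^2/\{2(N-2)(N-d)\}\le2d^2/N$, and Pinsker's inequality applies. The last claim is immediate. ∎

For $d\le N^{1/5}$, Markov's inequality gives $D\le N^{1/2}$ with probability $1-o(1)$. Restricting the prior to that event changes the average power by $o(1)$.

### Proof of Theorem 3(ii)

We randomize the baseline distribution in coordinates in which adding the spillover is a small translation. The use of priors that agree in many moments goes back at least to Lepski et al. (1999).

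Let $L$ be a large absolute integer constant, and set
$$
K=2/\eta,\qquad R=\frac1{12\delta},\qquad m=\Bigl\lceil6Kd+\frac{2\log N}{\log(1/\delta)}\Bigr\rceil .
$$
Then $R\ge1/6$ and $\delta^m\le N^{-2}$.

*Step 1: signed laws indexed by polynomials.* For $x\in\{-1,1\}^n$, let $\chi_k(x)=e_k(x)/\binom nk$, where $e_k$ is the elementary symmetric polynomial. For a real polynomial $Q(u)=\sum q_ku^k$ of degree at most $n$, consider the signed density $q(x)=\sum q_k\chi_k(x)$ with respect to the uniform law. Let $\Lambda_n[Q]$ be its image under $x\mapsto\sum x_l$.

The moment generating function of $\Lambda_n[Q]$ is $\cosh^n(s)\,Q(\tanh s)$, so its total mass is $Q(0)$. Writing $\|\cdot\|$ for the total variation norm, we have
$$
\Lambda_n[Q]*\Lambda_d[Q']=\Lambda_{n+d}[QQ'],\qquad
\|\Lambda_n[u^k]\|\le(E\chi_k^2)^{1/2}=\binom nk^{-1/2}\le(k/n)^{k/2}. \tag{8}
$$
A sum of $d$ independent signs with mean $\theta$ has law $\Lambda_d[(1+\theta u)^d]$.

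For $v\in\mathbb R^m$, let $Q_v$ be the Taylor polynomial of degree $m$ of $\exp(\sum_{k=1}^mv_ku^k)$. Let $\mathcal B$ be the box $|v_k|\le Kd(2R)^{-k}$, $1\le k\le m$. For $v\in\mathcal B$, the exponent has modulus at most $Kd$ on $|u|\le R$. By Cauchy's estimate, the $k$th Taylor coefficient is at most $e^{Kd}R^{-k}$ in modulus.

On $|u|\le R/2$ the Taylor remainder is therefore at most $e^{Kd}2^{-m}<e^{-Kd}$. Thus $Q_v$ has no zero in that disc.

*Step 2: these laws are almost positive.* We claim that, for $v\in\mathcal B$ and $n\ge Lm$, the negative part of $\Lambda_n[Q_v]$ has mass at most $\delta^m$.

The $(n-m)$th derivative of $W_0(y)=\prod_{l=1}^n(y+x_l)$ is proportional to
$$
W(y)=\sum_{k=0}^m\binom mk\chi_k(x)y^{m-k}=\prod_{l=1}^m(y+y_l),
$$
where $y_l\in[-1,1]$ by Rolle's theorem. Therefore
$$
q(x)=\sum_{k=0}^mq_k\,e_k(y_1,\dots,y_m)\Big/\binom mk .
$$
The Grace–Walsh–Szegő theorem states that a symmetric multi-affine polynomial, evaluated at points of a closed disc, equals its value at $(\xi,\dots,\xi)$ for some $\xi$ in that disc (Rahman and Schmeisser, 2002, §3.4). Here the diagonal value is $Q_v(\xi)$. So the displayed polynomial has no zero on $[-R/2,R/2]^m$. It equals one at the origin, and hence
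$$
q(x)>0\quad\text{whenever}\quad\max_l|y_l|\le R/2 .
$$
If $\delta\le1/24$, then $R/2\ge1$ and the claim follows.

Suppose instead that $\delta>1/24$. We bound the roots by Laguerre's method (Szegő, 1975, §6.2). Let $\bar x$ be the mean of $x$, and assume $|\bar x|\le1/50$. Both roots of $W_0$ then have multiplicity at most $n-m$, so the roots of $W$ lie in $(-1,1)$. Differentiating the identity $(y^2-1)W_0'=n(y-\bar x)W_0$ a total of $r=n-m+1$ times gives
$$
(1-y^2)W''=bW'-rmW,\qquad b=b(y)=(n-2m+2)y+n\bar x .
$$
In particular, the roots of $W$ are simple. At a root $y$, with $a=1-y^2$,
$$
\frac{W''}{W'}=\frac ba,\qquad\frac{W'''}{W'}=\frac{b(b+2y)}{a^2}+\frac{b'-rm}{a}.
$$
The quantity $\{W''/(2W')\}^2-W'''/(3W')$ is the sum of $(y-y')^{-2}$ over the other roots $y'$, so it is nonnegative. This yields
$$
b^2+8yb\le4a(rm-b')\le4nm .
$$
Thus $|b|\le8+2(nm)^{1/2}$, and for large $L$,
$$
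|y|\le2|\bar x|+20L^{-1/2}\le1/12\le R/2 .
$$
It follows that $q$ can be negative only where $|\bar x|>1/50$. By Hoeffding's inequality, that set has uniform probability at most $2e^{-n/5000}$. Also $|q|\le e^{Kd}\sum_{k\le m}6^k\le9^m$. For large $L$, the negative mass is at most $2\cdot9^me^{-Lm/5000}\le24^{-m}\le\delta^m$, as claimed.

Now set $n=Lm$. For $v\in\mathcal B$, let $A_v$ and $\nu_v$ be the normalized positive parts of $\Lambda_n[Q_v]$ and $\Lambda_{n+d}[Q_v]$. Each is within $2\delta^m$ in norm of the corresponding signed law.

*Step 3: the spillover is a translation.* Let $|\theta|\le\min(1,3\delta)$, so that $|\theta|R\le1/4$. Put $t_k=(-1)^{k-1}d\theta^k/k$, the $k$th coefficient of $d\log(1+\theta u)$.

For $v\in\mathcal B$, the polynomial $Q_v(u)(1+\theta u)^d-Q_{v+t}(u)$ has terms only in degrees $m<k\le m+d$. Their coefficients have modulus at most $e^{Kd}(5/4)^dR^{-k}\le(12e\delta)^k$. By (8), its image under $\Lambda_{n+d}$ has norm at most
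$$
\sum_{k=m+1}^{m+d}(12e\delta)^k(2/L)^{k/2}\le\delta^m
$$
for large $L$. Hence, if $v$ and $v+t$ both lie in $\mathcal B$,
$$
\bigl\|A_v*\Lambda_d[(1+\theta u)^d]-\nu_{v+t}\bigr\|\le5\delta^m\le5N^{-2}. \tag{9}
$$
If $v$ is uniform on $\mathcal B$, the total variation distance between $v+t$ and $v$ is at most
$$
\sum_{k=1}^m\frac{d(4R)^{-k}}{2Kd(2R)^{-k}}\le\frac1{2K}. \tag{10}
$$

*Step 4: the priors.* Let $h=\gamma/d$, and draw $v^0,v^1$ independently and uniformly from $\mathcal B$. Given these, make all further draws independently.

- Under the null prior, $Y_i(z)=hX_{iz}/2$ with $X_{iz}\sim\nu_{v^z}$.
- Under the alternative prior, $a_i(z)=hX_{iz}/2-\gamma/2$ with $X_{iz}\sim A_{v^z}$, and the network is that of Lemma 3.

The hypothesis on $\gamma$ gives $n|h|\le L(7K+2)c$. So $|a_i|\le1$ if $c$ is small.

Condition on the design variables, and suppose that $|n_t/N-1/2|\le\delta$. Under the alternative,
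$$
Y_i=\frac h2\Bigl\{X_{iZ_i}+\sum_{j\in\mathcal N_i}(2Z_j-1)\Bigr\}.
$$
By Lemma 3, at a cost of $dN^{-1/2}$, we may replace the signs by independent ones with mean $\theta_z=2(n_t-z)/(N-1)-1$, where $z=Z_i$. For each nonempty treatment group, $|\theta_z|\le\min(1,2\delta+2/N)\le\min(1,3\delta)$.

Let $t^z$ be the translation for $\theta_z$. By (10), the priors can be coupled so that, with probability at least $1-1/K$, the null parameter of each nonempty group equals the alternative parameter plus $t^z$. On that event (9) applies to every unit. The two conditional laws of the outcome vector are therefore within total variation distance $dN^{-1/2}+1/K+5/N$.

Averaging over the design, a level-$\alpha$ test has average power at most $\alpha+\eta+\eta/2+o(1)$, uniformly in $d$, $\delta$ and $\gamma$. This is below $\alpha+2\eta$ for large $N$. ∎

### Proof of Corollary 1

Apply Theorem 3(ii) with $\delta=N^{-1/3}$ and Theorem 3(i) with $\delta=1/\log N$. ∎

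### Proof of Theorem 4

*Sufficiency.* Let $H$ be an irreducible common factor that depends on $p$. It also depends on $w$, because $G_1(p,1)=1$. By irreducibility, $H(\cdot,w_0)$ is a nonzero polynomial for every $w_0$.

For $p\in I$, the leading and constant coefficients of $G_1(p,\cdot)$ are positive. So $H(p,\cdot)$ has at least one root, and zero is not a root. Using the principal logarithm, define
$$
S(p)=\max\{|\hat M(\log w)|:H(p,w)=0\}.
$$

Take any sequence of populations in $\mathcal H(B)$ and condition on $P=p$. Along a subsequence, $\nu_{0,p}$ converges to a compactly supported law with moment generating function
$$
M(s)=\sum_tM_t(s)G_t(p,e^s).
$$
Here $M_t$ is the transform of the limiting subprobability law of the baselines of type $t$.

By Lemma 1, for each $p'$ the score $S(p')$ converges in probability to $S_\infty(p')$, defined with $M$ in place of $\hat M$. Since $H$ divides every $G_t$, we have $S_\infty(p)=0$. If $S_\infty(p')=0$, then $H(p',e^s)=0$ at one of the countably many zeros $s$ of $M$, which happens for only countably many $p'$. Fubini's theorem and dominated convergence give $E(\hat\alpha_S\mid P=p)\to0$ along the subsequence. As in the proof of Theorem 2, this proves (i).

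*Necessity.* Suppose (ii) fails. The greatest common divisor of the $G_t$ is then a real polynomial $H(w)$. Gauss's lemma and Bézout's identity in $\mathbb R(p)[w]$ give real polynomials $C_t$ and $\kappa\not\equiv0$ with
$$
\sum_tC_t(p,w)G_t(p,w)=\kappa(p)H(w). \tag{11}
$$

Let $\ell_t=\max f_t$ and $B=2\max_t\ell_t$. Let $\Sigma$ be the simplex of tuples $A=(A_1,\dots,A_T)$ of polynomials in $w$ with nonnegative coefficients, $\deg A_t\le B-\ell_t$ and $\sum_tA_t(1)=1$. Such a tuple encodes a joint law of a type and an integer baseline.

Let $V$ be the affine space of real multiples of $H$ with degree at most $B$ and value one at $w=1$. Let $V_+$ be its compact subset with nonnegative coefficients, whose members we identify with laws on $\{0,\dots,B\}$. The map $\Gamma_pA=\sum_tA_tG_t(p,\cdot)$ sends $\Sigma$ into $V_+$.

If $p\in I$ and $\kappa(p)\ne0$, then $\Gamma_p$ maps the affine hull of $\Sigma$ onto $V$. Indeed, by (11), any $\nu\in V$ equals $\sum_tA_tG_t(p,\cdot)$ for some real polynomials $A_t$. Reduce $A_2,\dots,A_T$ modulo $G_1(p,\cdot)$ and absorb the quotients into $A_1$. Then $\deg A_t<\ell_1\le B-\ell_t$ for $t\ge2$, which forces $\deg A_1\le B-\ell_1$. Setting $w=1$ gives $\sum_tA_t(1)=1$.

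Choose a finite union $J\subset I$ of closed intervals that avoids the zeros of $\kappa$ and has $\operatorname{pr}(P\notin J)\le1/4$. Let $A$ be uniform on $\Sigma$. For $p\in J$, the surjection $\Gamma_p$ has a continuous positive Jacobian, and its fibers in $\Sigma$ have bounded volume. So there is a constant $C_0\ge1$ such that, for all $p\in J$, the law of $\Gamma_pA$ is at most $C_0$ times the uniform law on $V_+$.

Under the alternative prior, draw $A$, draw the pairs $(t(i),a_i)$ independently from it with $a_i(0)=a_i(1)$, and use the random network. Under the null prior, draw $\nu$ uniformly from $V_+$, and draw $Y_i(0)=Y_i(1)$ independently from $\nu$.

Condition on the design variables, and suppose that $\hat p=n_t/N\in J$. Apply Lemma 3 and replace each $p_i$ by $\hat p$, at a Kullback–Leibler cost of $O(d/N)$. Given $A$, the outcomes under the alternative are then within $o(1)$ in total variation of an independent sample from $\Gamma_{\hat p}A$. The conditional rejection probability under the alternative prior is thus at most $C_0$ times that under the null prior, plus $o(1)$.

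Since $\hat p-P\to0$ in probability, every level-$\alpha$ test has average power at most $C_0\alpha+1/4+o(1)$. Taking $\alpha=1/(4C_0)$ shows that (i) fails. ∎
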